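\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Tt}{\mathbb{T}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title[Strict contractions for monotone finite-state MFGs]{Strictly contracting numerical methods for monotone finite-state mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct strictly contracting flows and iterations for finite-state mean-field games (MFGs) with a prescribed initial distribution and terminal cost. We assume that the Hamiltonian and the switching rates are locally Lipschitz and that the MFG operator is monotone. Monotonicity need not be strict, the game need not be separable or potential, and states may be empty. A correction that vanishes at solutions makes the operator strongly monotone. Hence the solution is unique, and an explicit projection algorithm converges globally, with one contraction factor for all sufficiently fine time grids. For a fixed number of states and fixed Lipschitz and monotonicity constants, the number of iterations per digit of accuracy is at most exponential in the horizon $T$. It is $O(T^4)$ for separable games with monotone coupling, $O(T^2)$ under strong monotonicity in the distribution, and $O(1)$ under strong monotonicity in both variables. Examples show that the exponential growth and the powers $4$ and $2$ are unavoidable in the one-step contraction factor of iterations whose steps are bounded by a fixed multiple of our residual.
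\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs) describe the equilibria of large populations of competing agents \cite{HMC,LL}. When the agents move among finitely many states, an equilibrium solves a system of ordinary differential equations \cite{GMS,CF}. Such systems appear in economic models \cite{BD} and as spatial discretizations of MFGs with a continuum of states.

Let $d\geq2$ be the number of states and $\Ss\subset\Rr^d$ the probability simplex. The unknowns are a distribution $\theta:[0,T]\to\Ss$ and a value function $u:[0,T]\to\Rr^d$. Given a Hamiltonian $h:\Ss\times\Rr^d\to\Rr^d$, the matrix of optimal switching rates is $Q=\partial_uh$, and the system is
\begin{equation}\label{mfg}
\begin{cases}
-u_t=h(\theta,u),& u(T)=\bar u_T,\\
\theta_t=b(\theta,u):=Q(\theta,u)^\top\theta,& \theta(0)=\bar\theta_0,
\end{cases}
\end{equation}
with $\bar\theta_0\in\Ss$ and $\bar u_T\in\Rr^d$. The game is \emph{monotone} if, for all $z=(\theta,u)$ and $\tilde z=(\tilde\theta,\tilde u)$ in $\Ss\times\Rr^d$,
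\begin{equation}\label{mon}
\Dd(z,\tilde z):=(h(z)-h(\tilde z))\cdot(\theta-\tilde\theta)-(b(z)-b(\tilde z))\cdot(u-\tilde u)\geq0 .
\end{equation}

Gomes and Sa\'ude \cite{GS}, building on \cite{AFG}, used monotonicity to handle the initial-terminal conditions in \eqref{mfg}. They assume that $h$ is strongly monotone in $\theta$ and strongly concave in $u$. They construct a flow along which the $H^1$ distance between two trajectories decreases as long as both distributions stay nonnegative \cite[Proposition 3]{GS}. They then propose a projected Euler iteration, stated to be a contraction for small steps, whose fixed points with $\theta>0$ yield solutions \cite[Propositions 7 and 8]{GS}. No rate is given, and the flow has no rate that is uniform in the starting point (Remark \ref{slow}).

Later work follows several routes. A first route keeps the MFG system as the equation to be solved. Yan, Yang, and Zhang \cite{YYZ} prove global convergence, on a fixed grid, of a flow that preserves positivity. Preconditioned monotone methods appear in \cite{NLC,GG}, and the step sizes in \cite{NLC} are independent of the grid. Meynard \cite{Me} obtains exponential convergence of extragradient methods for forward-backward systems under strong monotonicity. A second route uses a potential; it gives linear and mesh-independent rates for second-order potential games \cite{LP,LiP}. A third route works with occupation measures \cite{ABS,BEVZ,Gu}. In discrete time, with transitions that do not depend on the population, the known rates after $k$ iterations include $O(k^{-1/2})$ under monotonicity \cite{ABS} and $O(k^{-1})$ under strong monotonicity \cite{Gu}. The latter becomes geometric if the equilibrium has full support. The papers \cite{ABS,Gu} concern finite action sets, for which best responses need not be Lipschitz, so their models are not covered by ours.

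Here, we show that \eqref{mon} alone gives a strict contraction when $h$ and $Q$ are locally Lipschitz. We rewrite \eqref{mfg}, and two discretizations of it, as an equation $B(w)=0$ on a closed convex subset of a Hilbert space. The operator $B$ is $5$-Lipschitz and strongly monotone with a modulus $\mu$ that does not depend on the grid (Theorem \ref{T1}). The projected flow of $B$ contracts at the rate $e^{-\mu s}$, the projected Euler map is a strict contraction, and each extragradient step multiplies the error by at most $1-\mu/20$ (Theorem \ref{T2}). The only fixed point is the solution, whether or not $\theta$ vanishes. Under additional hypotheses, other choices of $B$ give better moduli:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
case & hypothesis & $1/\mu$\\ \hline
(a) & $\Dd\geq0$ & $5e^{24LT}$\\
(b) & $h=\Hh(u)+f(\theta)$, $f$ monotone & $4d^2(1+2LT)^4$\\
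(c) & $\Dd\geq\gamma|\theta-\tilde\theta|^2$ & $4d\,(L/\gamma)(1+2LT)^2$\\
(d) & $\Dd\geq\gamma(|\theta-\tilde\theta|^2+|u-\tilde u|^2)$ & $8L/\gamma$
\end{tabular}
\end{center}
In this table, $\gamma>0$, the value function is taken modulo constants, and $L$ is a Lipschitz bound on an a priori bounded set, which may grow with $T$. The time step is at most $1/(8L)$. In case (b), the polynomial modulus controls the distance to the solution, rather than the distance between two arbitrary points. The hypotheses of \cite{GS} imply (d) with $L$ and $\gamma$ independent of $T$, so in that setting our rate depends on neither the grid nor the horizon. Theorem \ref{T3} shows that the exponential in (a) and the powers of $T$ in (b) and (c) are unavoidable in the contraction factor of iterations whose steps are bounded by a fixed multiple of the residual.

Case (a) also gives uniqueness for every monotone game in this class. Uniqueness is known under strong monotonicity \cite{GMS}, for separable games \cite{CF}, and for a class of non-separable games \cite{CDF}. We are not aware of a proof that uses only \eqref{mon}.

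The main observation is that $b$ is a gradient in $u$. Because of this, $\Dd$ controls the dependence of $b$ on $u$ even when \eqref{mon} is degenerate (Proposition \ref{key}). This estimate is a partial form of the Baillon--Haddad inequality \cite{BH}. We combine it with time-dependent weights, an idea taken from the theory of forward-backward equations; see Yong's bridges \cite{Yo}, and \cite{PW}, where strong monotonicity in one variable is assumed. We take the projection onto the simplex and the implicit discretization from \cite{GS}. Preconditioning only the value function is an idea used in \cite{NLC}. The passage from strong monotonicity to linear convergence is classical \cite{Ko,Ts}.

The paper is organized as follows. Section \ref{S2} contains the assumptions and the pointwise estimates. In Section \ref{S3}, we construct $B$ and analyze the flow and the algorithm. Section \ref{S4} gives the examples on the dependence on the horizon, and Section \ref{S5} has some concluding remarks.

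\section{Framework and main assumptions}\label{S2}

\subsection{Setting}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\osc x=\max_ix^i-\min_ix^i$. Let $\one=(1,\dots,1)$, let $V=\one^\perp$, and let $\Pi$ be the orthogonal projection onto $V$. For $x\in V$,
\begin{equation}\label{norms}
\tfrac12\osc x\leq|x|\leq\tfrac{\sqrt d}2\osc x,\qquad |x|\leq|x|_1\leq\sqrt d\,|x|.
\end{equation}
The symbol $\delta$ denotes the difference between the values of a quantity at two arguments, the second of which carries a tilde. For example, $\delta h=h(z)-h(\tilde z)$.

\subsection{Main assumptions}
The following two assumptions are in force throughout. The first is Assumption 1 of \cite{GS}, together with the nonnegativity of the rates that is part of the framework there.

\begin{hyp}\label{A1}
The map $h$ is locally Lipschitz, and $h(\theta,u+\lambda\one)=h(\theta,u)$ for $\lambda\in\Rr$. Each $h^i$ is concave and differentiable in $u$. The matrix $Q_{ij}=\partial h^i/\partial u^j$ is locally Lipschitz, and $Q_{ij}\geq0$ for $i\neq j$.
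\end{hyp}

\begin{hyp}\label{A2}
Inequality \eqref{mon} holds.
\end{hyp}

The rows $Q_i$ of $Q$ belong to $V$, and so does $b=\nabla_u(\theta\cdot h)$. Set $h_0=\max_{\theta\in\Ss}\osc h(\theta,0)$. Fix $M>0$ with $M\geq\osc\bar u_T$ such that one of the following holds:
\begin{itemize}
\item[(M1)] $M\geq\osc\bar u_T+(1+T)h_0$;
\item[(M2)] $h^i(\theta,u)\leq h^j(\theta,u)$ whenever $u^i-u^j=\osc u=M$.
\end{itemize}
The first choice is always available. The second, when available, does not involve $T$. Let $\Uu=\{u\in V:\osc u\leq M\}$. Choose $L\geq1$ such that, on $\Ss\times\{u\in V:\osc u\leq M+2\}$, the map $(h,b)$ and each row $Q_i$ are $L$-Lipschitz and $|Q_{ii}|\leq L$. We set
\[
\nu=2L,\qquad \ell=\sqrt d\,(1+\nu T).
\]
We refer to the cases (a)--(d) of the introduction. The inequalities in (c) and (d) are required only on $\Ss\times\Uu$. Taking $u=\tilde u$ in them shows that $\kappa:=\gamma/\nu\leq\frac12$.

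\subsection{Pointwise estimates}
For $z\in\Ss\times\Uu$, define
\[
G(z)=I+\frac{Q(z)}\nu,\qquad \beta(z)=G(z)^\top\theta=\theta+\frac{b(z)}\nu,\qquad \eta(z)=u+\frac{\Pi h(z)}\nu .
\]
As in the uniformization of Markov chains, $G$ is a stochastic matrix, so $\beta\in\Ss$. Moreover, $G_{ii}\geq\frac12$. Directly from the definitions,
\begin{gather}
\delta\eta\cdot\delta\theta-\delta\beta\cdot\delta u=\Dd/\nu,\label{id}\\
|(\delta\beta,\delta\eta)|\leq\tfrac32|\delta z|,\qquad |\delta\eta|\leq\tfrac32|\delta u|+\tfrac12|\delta\theta| .\label{lip}
\end{gather}
The difference $\eta(\theta,u)-\eta(\theta,\tilde u)$ equals $\Pi\bar G\,\delta u$, where $\bar G$ is an average of stochastic matrices. Therefore,
\begin{equation}\label{osc}
\osc\delta\eta\leq\osc\delta u+|\delta\theta|,\qquad \osc\eta(z)\leq\osc u+h_0/\nu .
\end{equation}

Under (M2), $\eta$ maps $\Ss\times\Uu$ into $\Uu$. Indeed, let $i\neq j$. Since $G_{ii}\geq\frac12\geq G_{ji}$ and $G_{jj}\geq\frac12\geq G_{ij}$, the quantity $\eta^i-\eta^j$ does not decrease when we raise $u^i$ to $\min u+M$ and lower $u^j$ to $\min u$. At the resulting point, it is at most $M$ by (M2).

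The next estimates replace strict monotonicity and strict concavity.

\begin{pro}\label{key}
For $z,\tilde z\in\Ss\times\Uu$,
\begin{equation}\label{key1}
|\delta\beta|\leq\tfrac32|\delta\theta|+\sqrt{\Dd/\nu}.
\end{equation}
In case (b), we also have
\begin{equation}\label{key2}
|\delta G^\top\tilde\theta|\leq\sqrt{\Dd/\nu}.
\end{equation}
\end{pro}

\begin{proof}
The map $F=(\Pi h,-b):\Ss\times\Uu\to V\times V$ is monotone and $L$-Lipschitz, and $\Dd=\delta F\cdot\delta z$. Suppose first that $F$ is smooth. Let $J$ be the mean of its Jacobian on the segment from $\tilde z$ to $z$, and let $J_+$ and $J_-$ be the symmetric and skew parts of $J$. Both have norm at most $L$, and $J_+\geq0$. Thus
\[
|J_+\delta z|^2\leq L\,\delta z\cdot J_+\delta z=L\Dd .
\]
Because $b$ is a gradient in $u$, the $uu$ block of $J$ is symmetric, and the $uu$ block of $J_-$ vanishes. The $u$ component of $J_-\delta z$ is therefore that of $J_-(\delta\theta,0)$. Taking the $u$ component of $\delta F=J_+\delta z+J_-\delta z$, we get
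\[
|\delta b|\leq\sqrt{L\Dd}+L|\delta\theta| .
\]
For general $F$ and points in the relative interior of $\Ss\times\Uu$, we mollify $F$ in the affine hull of this set. Mollification preserves monotonicity, the Lipschitz bound, and the gradient structure. So the last inequality holds in the relative interior and, by continuity, on $\Ss\times\Uu$. It implies \eqref{key1}.

In case (b), set $\varphi_i(u,\tilde u)=\Hh^i(\tilde u)+Q_i(\tilde u)\cdot(u-\tilde u)-\Hh^i(u)$, which is nonnegative by concavity. Then
\[
\Dd=\delta f\cdot\delta\theta+\sum_i\theta^i\varphi_i(\tilde u,u)+\sum_i\tilde\theta^i\varphi_i(u,\tilde u).
\]
The entries of $\delta Q_i$ lie in $[-L,L]$, so $y=u+\delta Q_i/L$ satisfies $\osc y\leq M+2$. The gradient of $\varphi_i(\cdot,\tilde u)$ equals $-\delta Q_i$ at $u$ and is $L$-Lipschitz between $u$ and $y$. Hence
\[
0\leq\varphi_i(y,\tilde u)\leq\varphi_i(u,\tilde u)-|\delta Q_i|^2/\nu.
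\]
By Jensen's inequality, $|\delta Q^\top\tilde\theta|^2\leq\sum_i\tilde\theta^i|\delta Q_i|^2\leq\nu\Dd$, which is \eqref{key2}.
\end{proof}

\begin{rem}
The gradient structure is essential. Let $J$ be the rotation of $\Rr^2$ by a right angle. The system $-u_t=J\theta$, $\theta_t=-Ju$ has $\Dd=0$. Yet $(\theta,u)=(e\sin t,Je\cos t)$ solves it with $\theta(0)=u(\pi/2)=0$ for every $e\in\Rr^2$.
\end{rem}

\subsection{Two case studies}
First, suppose that Assumption 2 of \cite{GS} holds with positive constants $\gamma$ and $\gamma_i$. Its concavity inequality, applied between $0$ and the $j$th coordinate vector, gives $Q_{ij}(\theta,0)\geq\gamma_i$ for $j\neq i$, because $h^i$ is nondecreasing in $u^j$. If $u^i-u^j=\osc u=M$, then $h^i(\theta,u)\leq h^i(\theta,0)-\gamma_iM$ by concavity, while $h^j(\theta,u)\geq h^j(\theta,0)$. So (M2) holds for all large $M$. Next, by \cite[Remark 1]{GS}, with the constants $\gamma_i$ that correspond to $\Uu$,
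\[
\Dd\geq\gamma|\delta\theta|^2+\sum_i\gamma_i(\theta^i+\tilde\theta^i)|\delta u-\delta u^i\one|^2\geq\gamma|\delta\theta|^2+2\min_i\gamma_i\,|\delta u|^2
\]
on $\Ss\times\Uu$. Thus we are in case (d), with constants independent of $T$.

Second, consider the paradigm-shift model \cite{BD} in the form computed in \cite{GS}:
\[
h^1=\theta^1-\tfrac12\big((u^1-u^2)^+\big)^2,\qquad h^2=\theta^2-\tfrac12\big((u^2-u^1)^+\big)^2 .
\]
This Hamiltonian is not strictly concave, so the preceding paragraph does not apply. It belongs to case (c) with $\gamma=1$, and (M2) holds for $M\geq\sqrt2$. For $T\geq1$, Theorem \ref{T2} reduces the error by a factor $\varepsilon$ in $O(T^2\log(1/\varepsilon))$ iterations, for every initial distribution.

\section{Initial-terminal value problems}\label{S3}

\subsection{Discretization}
We treat \eqref{mfg} and two discretizations together. In continuous time, $\Tt=(0,T)$ carries the Lebesgue measure. In discrete time, $\Tt=\{n\tau:1\leq n\leq N-1\}$ with $\tau=T/N$ and $N\geq2$. Each node has mass $\tau$, and we assume that $\nu\tau\leq\frac14$. The norm and inner product of $L^2(\Tt)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $\Ii$ be one of the operators
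\[
\Ii f(t)=\int_0^tf,\qquad (\Ii f)_n=\tau\sum_{1\leq m\leq n}f_m,\qquad (\Ii f)_n=\tau\sum_{1\leq m<n}f_m ,
\]
and let $\Ii^*$ be its adjoint. We look for bounded solutions, with $\theta$ valued in $\Ss$, of
\begin{equation}\label{sys}
\theta=\bar\theta_0+\Ii b(\theta,u),\qquad u=\bar u_T+\Ii^*h(\theta,u).
\end{equation}
The first choice of $\Ii$ gives \eqref{mfg}. The second gives the \emph{implicit scheme} of \cite{GS} at the interior nodes. The third gives an \emph{explicit scheme}.

Let $K=\nu\Ii(1+\nu\Ii)^{-1}$, so that $g=Kf$ solves $g=\nu\Ii(f-g)$. In continuous time, this means $g_t=\nu(f-g)$ and $g(0)=0$. On a grid, it is a two-term recursion.

\begin{pro}\label{ker}
The operators $K$ and $K^*$ preserve nonnegativity, have norm at most $1$ in $L^2$ and in $L^\infty$, and have norm at most $\sqrt\nu$ from $L^2$ to $L^\infty$. Moreover,
\begin{equation}\label{wt}
\|e^{-3\nu t}Kf\|\leq\tfrac13\|e^{-3\nu t}f\|,\qquad \|e^{3\nu t}K^*f\|\leq\tfrac13\|e^{3\nu t}f\| .
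\end{equation}
If $f,g\geq0$ and either $f\leq Kf+g$ or $f\leq K^*f+g$, then
\begin{equation}\label{gr}
\|f\|\leq(1+\nu T)\|g\| .
\end{equation}
\end{pro}

\begin{proof}
Extend $f$ by zero and put $x=\nu\tau$. Then $Kf$ is the convolution of $f$ with a probability measure on $[0,\infty)$. In the three cases, this measure is $\nu e^{-\nu s}ds$; the measure with mass $x(1+x)^{-j-1}$ at $j\tau$, $j\geq0$; and the measure with mass $x(1-x)^{j-1}$ at $j\tau$, $j\geq1$. Its density with respect to the time measure is at most $\nu$. This gives the first assertion. The integral of $e^{-3\nu s}$ against this measure equals, respectively,
\[
\frac14,\qquad\frac x{1+x-e^{-3x}},\qquad\frac x{e^{3x}-1+x}.
\]
Each is at most $\frac13$, because $1-e^{-3x}\geq2x$ on $[0,\frac14]$. Young's inequality gives \eqref{wt}. Finally, $(1-K)^{-1}=1+\nu\Ii$ preserves order and has norm at most $1+\nu T$. The same is true of its adjoint, and \eqref{gr} follows.
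\end{proof}

\subsection{Representation of the system}
Our unknown is a pair $w=(\theta,v)$ in the closed convex set
\[
\Mm=L^2(\Tt;\Ss\times\Uu).
\]
With $\bar u=\Pi\bar u_T$, we associate to $w$ the functions
\[
u=\bar u+K^*(v-\bar u),\qquad z=(\theta,u).
\]
Each $u(t)$ is an average of $\bar u$ and values of $v$, so it lies in $\Uu$. Also, $\|\delta u\|\leq\|\delta v\|$. In continuous time, $v=u-u_t/\nu$ and $u(T)=\bar u$. Thus we measure $u$ in $H^1$ but $\theta$ only in $L^2$. Define the \emph{residual} $R=(R_1,R_2)$ and the \emph{output} $(\hat\theta,\hat u)$ of $w$ by
\begin{align*}
R_1(w)&=\theta-\hat\theta, & \hat\theta&=\bar\theta_0+K(\beta(z)-\bar\theta_0),\\
R_2(w)&=v-\eta(z), & \hat u&=\bar u_T+\Ii^*h(z).
\end{align*}
The path $\hat\theta$ takes values in $\Ss$. In continuous time, the output is Lipschitz and satisfies both boundary conditions in \eqref{mfg}.

Next, we solve each of the two equations with the other unknown frozen.

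\begin{pro}\label{sweep}
For each $w=(\theta,v)\in\Mm$, there are unique $\Vv(\theta)\in L^2(\Tt;\Uu)$ and $\Theta(w)\in L^2(\Tt;\Ss)$ such that
\[
R_2(\theta,\Vv(\theta))=0,\qquad \Theta=\bar\theta_0+K(G(z)^\top\Theta-\bar\theta_0).
\]
They satisfy
\begin{align}
\|\delta\Vv\|&\leq\ell\|\delta\theta\|, & \|v-\Vv(\theta)\|&\leq\ell\|R_2(w)\|,\label{sv}\\
\|\delta\Theta\|&\leq\ell\|\delta G^\top\Theta(\tilde w)\|\leq\ell\|\delta w\|, & \|\theta-\Theta(w)\|&\leq\ell\|R_1(w)\|.\label{st}
\end{align}
Moreover, $R$ has a zero in $\Mm$, and the solutions of \eqref{sys} are exactly the outputs of the zeros of $R$.
\end{pro}

\begin{proof}
Fix $\theta$. Under (M2), set $\rho=M$. Under (M1), set
\[
\rho=\osc\bar u+\frac{h_0}\nu(1+\nu\Ii^*)1\leq M.
\]
The map $v\mapsto\eta(z)$ preserves the set of $v$ with $\osc v\leq\rho$. We checked this under (M2). Under (M1), it follows from \eqref{osc} and
\[
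\osc u\leq\osc\bar u+K^*(\rho-\osc\bar u)=\rho-h_0/\nu .
\]
By \eqref{osc} and \eqref{wt}, this map is a strict contraction for the norm $\|e^{3\nu t}\osc v\|$. Hence $\Vv(\theta)$ exists. For any two points of $\Mm$, the identity $\delta v=\delta\eta+\delta R_2$ gives
\[
\osc\delta v\leq K^*\osc\delta v+|\delta\theta|+2|\delta R_2| .
\]
By \eqref{gr} and \eqref{norms}, $\|\delta v\|\leq\ell(\|\delta\theta\|+\|\delta R_2\|)$. This proves uniqueness and \eqref{sv}.

The matrix $G^\top$ preserves $\Ss$ and does not increase $|\cdot|_1$. So the right-hand side of the equation for $\Theta$ is a strict contraction of $L^2(\Tt;\Ss)$ for the norm $\|e^{-3\nu t}|\Theta|_1\|$. Subtracting equations, we find
\begin{align*}
|\delta\Theta|_1&\leq K|\delta\Theta|_1+K|\delta G^\top\Theta(\tilde w)|_1,\\
|\theta-\Theta|_1&\leq K|\theta-\Theta|_1+|R_1|_1 .
\end{align*}
Then \eqref{st} follows from \eqref{gr}, \eqref{norms}, and the Lipschitz bound on the rows of $Q$.

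The map $\theta\mapsto\Theta(\theta,\Vv(\theta))$ is continuous on $L^2(\Tt;\Ss)$. Its range is relatively compact, since in continuous time it consists of uniformly Lipschitz paths. Schauder's theorem gives a fixed point $\theta$, and $R(\theta,\Vv(\theta))=0$.

For the last claim, the definition of $K$ gives
\[
(1+\nu\Ii)R_1=\theta-\bar\theta_0-\Ii b(z),\qquad u=\bar u+\nu\Ii^*(v-u).
\]
If $R_2=0$, the second identity says that $u=\Pi\hat u$. Then $\hat u$ solves the second equation in \eqref{sys} for the given $\theta$. If also $R_1=0$, the output solves \eqref{sys}. Conversely, let $(\theta,U)$ solve \eqref{sys}, and set $w=(\theta,\Vv(\theta))$. For given $\theta$, the second equation in \eqref{sys} has at most one bounded solution. This is clear in continuous time and for the explicit scheme. For the implicit scheme, it holds because $I-\tau\bar Q$ is strictly diagonally dominant for every average $\bar Q$ of rate matrices. Hence $U=\hat u$, and the first identity gives $R_1(w)=0$.
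\end{proof}

\subsection{A strongly monotone operator}
Let $A=(-R_2,R_1)$. Since $\delta u=K^*\delta v$, identity \eqref{id} gives
\begin{equation}\label{en}
\begin{split}
\langle\delta A,\delta w\rangle&=\langle\delta\eta-\delta v,\delta\theta\rangle+\langle\delta\theta-K\delta\beta,\delta v\rangle\\
&=\frac1\nu\int_\Tt\Dd(z,\tilde z)=:\Ee\geq0 .
\end{split}
\end{equation}
So $A$ is monotone, but in general not strictly. We set $B=A+C$, where the correction $C$ and the modulus $\mu$ are as follows:
\[
\begin{array}{lll}
\text{(a)}& C=\big(e^{-6\nu t}R_1,\ e^{6\nu t-12\nu T}R_2\big), & \mu=\frac15e^{-12\nu T};\\[4pt]
\text{(b)}& C=\big(\ell^{-2}(\theta-\Theta(w)),\ \frac12\ell^{-4}(v-\Vv(\theta))\big),\quad & \mu=\frac14\ell^{-4};\\[4pt]
\text{(c)}& C=\big(0,\ \kappa\ell^{-2}(v-\Vv(\theta))\big), & \mu=\frac12\kappa\ell^{-2};\\[4pt]
\text{(d)}& C=\big(0,\ \frac12\kappa R_2\big), & \mu=\frac14\kappa .
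\end{array}
\]
These are the moduli listed in the introduction. Choice (a) is available for every game that satisfies Assumptions \ref{A1} and \ref{A2}.

\begin{teo}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and, on a grid, that $\nu\tau\leq\frac14$. In each of the cases (a)--(d), $B$ is $5$-Lipschitz on $\Mm$, $\|B(w)\|\leq2\|R(w)\|$, and
\begin{equation}\label{sm}
\langle B(w)-B(\tilde w),w-\tilde w\rangle\geq\mu\|w-\tilde w\|^2 .
\end{equation}
In cases (a), (c), and (d), inequality \eqref{sm} holds for all $w,\tilde w\in\Mm$. In case (b), it holds whenever $R(\tilde w)=0$. Consequently, $R$ has a unique zero $w^*$, the system \eqref{sys} has a unique solution, and
\begin{equation}\label{post}
\|w-w^*\|\leq\frac2\mu\|R(w)\|\qquad\text{for all }w\in\Mm .
\end{equation}
\end{teo}

\begin{proof}
We have $\delta R=\delta w-(K\delta\beta,\delta\eta)$, so $R$ and $A$ are $\frac52$-Lipschitz by \eqref{lip}. In cases (a) and (d), the weights in $C$ are at most $1$. Hence $C$ is $\frac52$-Lipschitz and $\|C\|\leq\|R\|$. In cases (b) and (c), the same two bounds follow from \eqref{sv}, \eqref{st}, and $\ell\geq\sqrt2$. This proves the bounds on $B$. We now prove \eqref{sm}.

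\emph{Case (a).} Put $X=\|e^{-3\nu t}\delta\theta\|$ and $Y=\|e^{3\nu t-6\nu T}\delta v\|$. By \eqref{wt} and \eqref{key1},
\begin{align*}
\langle e^{-6\nu t}\delta R_1,\delta\theta\rangle&\geq X^2-\tfrac13\|e^{-3\nu t}\delta\beta\|X\\
&\geq X^2-\tfrac13\big(\tfrac32X+\sqrt\Ee\big)X=\tfrac12X^2-\tfrac13X\sqrt\Ee .
\end{align*}
On $[0,T]$, we have $e^{3\nu t-6\nu T}\leq e^{-3\nu t}$. So \eqref{lip} and \eqref{wt} give
\[
\langle e^{6\nu t-12\nu T}\delta R_2,\delta v\rangle\geq Y^2-\big(\tfrac12Y+\tfrac12X\big)Y\geq\tfrac14Y^2-\tfrac14X^2 .
\]
We add these inequalities to \eqref{en} and use $\Ee-\frac13X\sqrt\Ee\geq-\frac1{36}X^2$. The result is
\[
\langle\delta B,\delta w\rangle\geq\tfrac29X^2+\tfrac14Y^2\geq\tfrac15e^{-12\nu T}\|\delta w\|^2 .
\]

In the other cases, we use $\langle f-g,f\rangle\geq\frac12(\|f\|^2-\|g\|^2)$.

\emph{Case (b).} Since $R(\tilde w)=0$, we have $\Theta(\tilde w)=\tilde\theta$. Then \eqref{st} and \eqref{key2} give $\|\delta\Theta\|^2\leq\ell^2\Ee$. Together with \eqref{sv}, this yields
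\begin{align*}
\langle\delta B,\delta w\rangle&\geq\Ee+\frac{\|\delta\theta\|^2-\ell^2\Ee}{2\ell^2}+\frac{\|\delta v\|^2-\ell^2\|\delta\theta\|^2}{4\ell^4}\\
&\geq\frac{\|\delta\theta\|^2}{4\ell^2}+\frac{\|\delta v\|^2}{4\ell^4}.
\end{align*}

\emph{Case (c).} Here $\Ee\geq\kappa\|\delta\theta\|^2$. By \eqref{sv},
\[
\langle\delta B,\delta w\rangle\geq\kappa\|\delta\theta\|^2+\frac\kappa{2\ell^2}\big(\|\delta v\|^2-\ell^2\|\delta\theta\|^2\big)\geq\frac\kappa{2\ell^2}\|\delta w\|^2 .
\]

\emph{Case (d).} Here $\Ee\geq\kappa\|\delta z\|^2$. By \eqref{lip},
\[
\langle\delta B,\delta w\rangle\geq\kappa\|\delta z\|^2+\frac\kappa4\Big(\|\delta v\|^2-\frac94\|\delta z\|^2\Big)\geq\frac\kappa4\|\delta w\|^2 .
\]

Finally, let $w^*$ be a zero of $R$, which exists by Proposition \ref{sweep}. Then $B(w^*)=0$, and \eqref{sm} gives $\mu\|w-w^*\|\leq\|B(w)\|\leq2\|R(w)\|$. This is \eqref{post}, and uniqueness follows.
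\end{proof}

\subsection{Monotone flow and projection algorithm}
Let $P$ be the $L^2$ projection onto $\Mm$, and let $\mathcal N(w)$ be the normal cone to $\Mm$ at $w$. The map $P$ acts at each time separately. It replaces $\theta^i$ by $(\theta^i+\xi)^+$, with $\xi$ chosen so that the entries sum to one. It truncates the entries of $v\in V$ to an interval of length $M$, chosen so that they sum to zero. We consider the flow
\begin{equation}\label{flow}
w_s+B(w)+\mathcal N(w)\ni0,
\end{equation}
the Euler map $\Gamma(w)=P\big(w-\frac\mu{25}B(w)\big)$, and the extragradient iteration
\begin{equation}\label{eg}
y_k=P\big(w_k-\tfrac1{10}B(w_k)\big),\qquad w_{k+1}=P\big(w_k-\tfrac1{10}B(y_k)\big).
\end{equation}

\begin{teo}\label{T2}
Under the hypotheses of Theorem \ref{T1}, the following statements hold in continuous time and for both schemes. In case (b), parts (i) and (ii) are asserted for $\tilde w=w^*$.
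\begin{itemize}
\item[(i)] The flow \eqref{flow} is globally defined on $\Mm$, fixes $w^*$, and satisfies
\[
\|w(s)-\tilde w(s)\|\leq e^{-\mu s}\|w(0)-\tilde w(0)\|.
\]
\item[(ii)] The only fixed point of $\Gamma$ is $w^*$, and, for $w,\tilde w\in\Mm$,
\[
\|\Gamma(w)-\Gamma(\tilde w)\|\leq(1-\mu^2/50)\|w-\tilde w\|.
\]
\item[(iii)] For every $w_0\in\Mm$, the iterates \eqref{eg} satisfy
\[
\|w_{k+1}-w^*\|\leq(1-\mu/20)\|w_k-w^*\|
\]
and $\|w_{k+1}-w_k\|\leq\|R(w_k)\|$.
\end{itemize}
The outputs converge to the solution of \eqref{sys} at the same rates, uniformly on $\Tt$ and, in continuous time, in $H^1$.
\end{teo}

\begin{proof}
In a Hilbert space, the evolution equation for a maximal monotone operator plus a Lipschitz map has a unique global, locally Lipschitz solution for each initial point in the domain of the operator \cite[Chapter III]{Br}. We apply this to $\mathcal N+B\circ P$. The constant $w^*$ is a solution. By \eqref{sm} and the monotonicity of $\mathcal N$, we have $\frac d{ds}\|\delta w\|^2\leq-2\mu\|\delta w\|^2$ almost everywhere. This proves (i).

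Because $P$ is nonexpansive, Theorem \ref{T1} gives
\[
\|\delta\Gamma\|^2\leq\Big(1-\frac{2\mu^2}{25}+\frac{\mu^2}{25}\Big)\|\delta w\|^2.
\]
Since $\Gamma(w^*)=w^*$, part (ii) follows.

For (iii), write $w,y,w^+$ for $w_k,y_k,w_{k+1}$, and let $\upsilon=\frac1{10}$. The variational characterization of the two projections gives
\begin{gather*}
\|w^+-w^*\|^2\leq\|w-w^*\|^2-\|w^+-w\|^2-2\upsilon\langle B(y),w^+-w^*\rangle,\\
\langle w-y,w^+-y\rangle\leq\upsilon\langle B(w),w^+-y\rangle .
\end{gather*}
Expanding $\|w^+-w\|^2$ about $y$ and using Theorem \ref{T1}, we obtain
\begin{align*}
\|w^+-w^*\|^2&\leq\|w-w^*\|^2-\|w^+-y\|^2-\|y-w\|^2\\
&\qquad+2\upsilon\langle B(w)-B(y),w^+-y\rangle-2\upsilon\langle B(y),y-w^*\rangle\\
&\leq\|w-w^*\|^2-\tfrac34\|y-w\|^2-\tfrac\mu5\|y-w^*\|^2\\
&\leq(1-\mu/10)\|w-w^*\|^2 .
\end{align*}
Also, $\|w^+-w\|\leq\upsilon\|B(y)\|\leq\upsilon(1+5\upsilon)\|B(w)\|\leq\|R(w)\|$.

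Finally, Proposition \ref{ker} and \eqref{lip} give
\begin{equation}\label{out}
\|\delta\hat\theta\|_\infty\leq\tfrac32\sqrt\nu\,\|\delta w\|,\qquad\|\delta\hat u\|_\infty\leq L\sqrt T\,\|\delta w\|.
\end{equation}
In continuous time, we also have $\|\delta\hat\theta_t\|\leq3\nu\|\delta w\|$ and $\|\delta\hat u_t\|\leq L\|\delta w\|$. This proves the last claim.
\end{proof}

In cases (a) and (d), one iteration of either scheme takes $O(N)$ evaluations of $(h,b)$ and $O(Nd\log d)$ further operations, and no equation is solved. In cases (b) and (c), we also need $\Vv$ and, in (b), $\Theta$. For the explicit scheme, these are a backward and a forward recursion, with $O(N)$ evaluations of $h$ and products with $Q^\top$. For the implicit scheme, each of them requires solving one $d$-dimensional equation per node.

\begin{rem}
For the implicit scheme, Theorems \ref{T1} and \ref{T2} hold in cases (b)--(d) with no restriction on $\tau$. Indeed, \eqref{wt} then holds with $\frac13$ replaced by a number less than $1$. This suffices for Proposition \ref{sweep}, and the value $\frac13$ is otherwise used only in case (a).
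\end{rem}

\begin{rem}\label{slow}
The flow in \cite{GS} measures both unknowns in $H^1$, and its velocity is the Riesz representative of the defect in \eqref{mfg}. Add $n^{-1}\sin(n\pi t/T)e$, with $0\neq e\in V$, to the value function of the solution. The $H^1$ norm of this perturbation is bounded below. After an integration by parts, the velocity is seen to have norm $O(1/n)$. The speed of a nonexpansive flow does not increase, so halving the error takes a time of order at least $n$. Hence no estimate like (i) holds for that flow.
\end{rem}

\subsection{Convergence as the grid is refined}
As usual, the stability estimate \eqref{post} turns consistency into an error bound.

\begin{pro}\label{err}
Let $(\theta,u)$ solve \eqref{mfg}. Let $(\hat\theta_k,\hat u_k)$ be the output of the $k$th iterate of \eqref{eg}, for either scheme with $\nu\tau\leq\frac14$. There is a constant $c$, independent of $k$, $\tau$, and $w_0$, such that
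\[
\max_{\Tt}\big(|\hat\theta_k-\theta|+|\hat u_k-u|\big)\leq c\big((1-\mu/20)^k+\tau\big).
\]
\end{pro}

\begin{proof}
Mark the grid operators with a subscript $\tau$. If $f$ is Lipschitz on $[0,T]$, then $\Ii_\tau f=\Ii f+O(\tau)$ uniformly on the grid. So $g=Kf$ satisfies $g=\nu\Ii_\tau(f-g)+O(\tau)$. Applying $(1+\nu\Ii_\tau)^{-1}=1-K_\tau$, we get $K_\tau f=Kf+O(\tau)$. The same holds for the adjoints. Thus, for every Lipschitz $w\in\Mm$, restriction to the grid changes the residual and the output by $O(\tau)$, uniformly.

The continuous-time zero of $R$ is Lipschitz, because $v=\eta(z)$. By \eqref{post}, its restriction is within $O(\tau)$ of the zero on the grid. We conclude using Theorem \ref{T2}(iii), \eqref{out}, and the boundedness of $\Mm$.
\end{proof}

\section{Dependence on the horizon}\label{S4}

In case (d), $\mu$ depends only on $\gamma/L$. We now show that the dependence on $T$ in the other cases comes from the problem and not from our choice of $B$.

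\begin{teo}\label{T3}
There are absolute constants $L_0$ and $c_0$ with the following property. Let $T\geq1$, and set $\omega=Te^{-T}$ in case (a), $\omega=T^{-4}$ in case (b), and $\omega=T^{-2}$ in case (c). In each case, there is a four-state game with $L=L_0$, and with $\gamma=1$ in case (c), such that
\begin{equation}\label{low}
\|R(w)\|\leq c_0\,\omega\,\|w-w^*\|
\end{equation}
for some $w\in\Mm\setminus\{w^*\}$. This holds in continuous time and on all sufficiently fine grids. Consequently, every update $w\mapsto w^+$ with $\|w^+-w\|\leq\Lambda\|R(w)\|$ satisfies, at this point,
\[
\|w^+-w^*\|\geq(1-\Lambda c_0\,\omega)\|w-w^*\| .
\]
\end{teo}

The iteration \eqref{eg} is such an update with $\Lambda=1$. So, in this class of methods, the powers of $T$ in its contraction factor are optimal in cases (b) and (c). In case (a), an exponential is necessary, although we do not match the constant in the exponent.

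\begin{proof}
Let $d=4$, $\bar\theta_0=\frac14\one$, $\bar u_T=0$, and $x=\theta-\bar\theta_0$. We use coordinates in the orthonormal basis
\[
e_1=\tfrac12(1,1,-1,-1),\quad e_2=\tfrac12(1,-1,1,-1),\quad e_3=\tfrac12(1,-1,-1,1)
\]
of $V$, and we extend linear maps of $V$ by zero on $\one$. Consider
\begin{equation}\label{fam}
h(\theta,u)=Q_0u+Zx-\phi(p\cdot u-2q\cdot x)\one .
\end{equation}
Here $p,q\in V$, and $Q_0$ and $Z$ are linear maps of $V$. The function $\phi$ satisfies $\phi(0)=0$ and $\phi'(y)=\max(-r,\min(y,r))$, with $0<r\leq\frac12$. We require that $Zx\cdot x\geq(q\cdot x)^2$ on $V$ and that the off-diagonal entries of the $4\times4$ matrix $Q_0$ be at least $r\max_j|p^j|$.

With $y=p\cdot u-2q\cdot x$, we have $Q_{ij}=(Q_0)_{ij}-\phi'(y)p^j$. So Assumption \ref{A1} holds, and
\[
b=Q_0^\top x-\phi'(y)p,\qquad\Pi h=Q_0u+Zx .
\]
Since $\delta\phi'\,\delta y\geq(\delta\phi')^2$,
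\[
\Dd=Z\delta x\cdot\delta x+\delta\phi'\,(\delta y+2q\cdot\delta x)\geq(q\cdot\delta x+\delta\phi')^2\geq0 .
\]
So Assumption \ref{A2} holds as well. Moreover, $w^*=(\bar\theta_0,0)$, in continuous time and on every grid. In our three examples, $Q_0$, $Z$, $p$, and $q$ are bounded independently of $T$. Hence one constant $L_0$ serves for all $T\geq1$ and all $M$; we take $M$ as in (M1).

Let $x$ and $u$ be smooth paths in $V$ with $u(T)=0$, and put $w=(\bar\theta_0+x,\,u-u_t/\nu)$. The paths below are proportional to a parameter $\varepsilon>0$. We take it so small that $w\in\Mm$ and $\phi'(y)=y$ along the path. In continuous time,
\begin{equation}\label{res}
R_1=e^{-\nu t}x(0)+\frac1\nu K(x_t-b),\qquad R_2=-\frac1\nu(u_t+\Pi h),
\end{equation}
and $\|w-w^*\|\geq\max(\|x\|,\|u\|)$. Fix a nonzero $\psi\in C_c^\infty(0,1)$.

\emph{Case (c).} Take $Q_0=0$, $p=q=0$, $r=\frac12$, and $Z=\Pi$. Then $\Dd=|\delta\theta|^2$. Let $u=\varepsilon\psi(t/T)e_1$ and $x=-u_t$. Then $R_2=0$ and $\|R_1\|\leq\|u_{tt}\|=O(T^{-2})\|u\|$.

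\emph{Case (b).} Take $Q_0=-\Pi/T$, $p=e_1$, $q=0$, $r=1/(2T)$, and $Z=e_2e_1^\top-e_1e_2^\top$. The off-diagonal entries of $Q_0$ equal $1/(4T)$, as required. The Hamiltonian is separable, and $f=Zx$ is monotone. With $\partial_\pm=T^{-1}\pm\partial_t$, set $x_3=u_3=0$ and
\[
u_2=\varepsilon\psi(t/T),\qquad x_1=\partial_-u_2,\qquad u_1=-\partial_+x_1,\qquad x_2=-\partial_-u_1 .
\]
Then $u_t+\Pi h=0$, $x(0)=0$, and $x_t-b=(\partial_+x_2)e_2$. Since $\partial_+x_2=\partial_+^2\partial_-^2u_2$, we get $\|R\|=O(T^{-4})\|u_2\|$.

\emph{Case (a).} Take $Q_0^\top=-3\Pi+e_1e_2^\top+e_2e_3^\top$, whose off-diagonal entries are at least $\frac14$. Take $r=\frac12$, $p=e_3$, and $q=-128e_1+48e_2$. In the basis $e_1,e_2,e_3$, let
\[
W=16\begin{pmatrix}0&-16&8\\16&0&-3\\-8&3&0\end{pmatrix},\quad
X=Q_0^\top+pq^\top=\begin{pmatrix}-3&1&0\\0&-3&1\\-128&48&-3\end{pmatrix}.
\]
The matrix $W$ is skew, and $W^\top p=q$. Set $Z=qq^\top-WQ_0^\top-Q_0W$. Because $WQ_0^\top+Q_0W$ is skew, $Zx\cdot x=(q\cdot x)^2$. At small points with $u=Wx$, we have $y=-q\cdot x$, and therefore
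\[
b=Xx,\qquad\Pi h=qq^\top x-WQ_0^\top x=-WXx .
\]
The vectors $\xi=(3,8,16)$ and $\zeta=(1,4,16)$ satisfy $W\xi=0$, $X\zeta=\zeta$, and $X\xi=\xi-4\zeta$. Hence
\[
x(t)=\varepsilon e^{t-T}\big(\xi+4(T-t)\zeta\big),\qquad u=Wx
\]
satisfy $x_t=b$, $u_t+\Pi h=0$, and $u(T)=0$. By \eqref{res}, $\|R\|\leq|x(0)|=O(\varepsilon Te^{-T})$. On the other hand, $\|x\|$ is at least a fixed multiple of $\varepsilon$, by integration over $[T-1,T]$.

This proves \eqref{low} in continuous time. By the proof of Proposition \ref{err}, both norms in \eqref{low} are the limits of their grid versions as $\tau\to0$. So \eqref{low} holds on fine grids after doubling $c_0$. The last claim follows from the triangle inequality.
\end{proof}

The example in case (a) also says something about the game itself. Up to a multiple of $\one$ in $u$, the pair $(\bar\theta_0+x,u)$ is the equilibrium that starts from $\bar\theta_0+x(0)$. Thus, in a monotone non-separable game, the equilibrium can amplify a change in the initial distribution by a factor that is exponential in $T$.

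\section{Conclusions}\label{S5}

For finite-state MFGs with locally Lipschitz Hamiltonian and rates, monotonicity alone yields uniqueness, an a posteriori error bound, and an explicit strict contraction whose factor is the same on all sufficiently fine grids. Strict monotonicity and separability affect how that factor depends on the horizon, and the examples identify this dependence.

Some questions remain. The lower bounds concern a single step of a method controlled by the residual $R$; they do not bound the complexity of arbitrary algorithms. We do not know whether the powers of $d$ in cases (b) and (c) are needed. When the game is a spatial discretization of a continuous-state MFG, $L$ grows as the spatial grid is refined, so our rates are uniform only in the time step. Finally, our results are analytical, and the practical performance of the corrections remains to be tested.

\begin{thebibliography}{99}

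\bibitem{AFG} N. Almulla, R. Ferreira, and D. Gomes, \emph{Two numerical approaches to stationary mean-field games}, Dyn. Games Appl. 7 (2017).

\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar, and N. Saldi, \emph{Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games}, arXiv:2608.15079.

\bibitem{BH} J.-B. Baillon and G. Haddad, \emph{Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones}, Israel J. Math. 26 (1977).

\bibitem{BEVZ} E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang, \emph{Primal--dual Kullback--Leibler mirror-prox for dynamic mean field games}, arXiv:2611.21837.

\bibitem{BD} D. Besancenot and H. Dogguy, \emph{Paradigm shift: a mean field game approach}, Bull. Econ. Res. 67 (2015).

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

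\bibitem{CDF} A. Cecchin, L. Di Persio, and N. Fraccarolo, \emph{A uniqueness result for finite-state mean field games with non-separable Hamiltonian}, arXiv:2607.22537.

\bibitem{CF} A. Cecchin and M. Fischer, \emph{Probabilistic approach to finite state mean field games}, Appl. Math. Optim. 81 (2020).

\bibitem{GG} Y. Gevorgyan and D. Gomes, \emph{A Riesz-map preconditioned extragradient method for price formation in mean field games}, arXiv:2610.13934.

\bibitem{GMS} D. Gomes, J. Mohr, and R. Souza, \emph{Continuous time finite state mean field games}, Appl. Math. Optim. 68 (2013).

\bibitem{GS} D. Gomes and J. Sa\'ude, \emph{Monotone numerical methods for finite-state mean-field games}, arXiv:1705.00174.

\bibitem{Gu} A. Guillou, E. Boursier, A. Durmus, E. Moulines, and A. Ocello, \emph{Mirror-prox for episodic mean-field games: linear and last-iterate convergence}, arXiv:2612.31259.

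\bibitem{HMC} M. Huang, R. Malham\'e, and P. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).

\bibitem{Ko} G. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonom. i Mat. Metody 12 (1976).

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem{LP} P. Lavigne and L. Pfeiffer, \emph{Generalized conditional gradient and learning in potential mean field games}, Appl. Math. Optim. 88 (2023).

\bibitem{LiP} K. Liu and L. Pfeiffer, \emph{A mesh-independent method for second-order potential mean field games}, IMA J. Numer. Anal. 45 (2025).

\bibitem{Me} C. Meynard, \emph{Extragradient methods for mean field games of controls and mean field type FBSDEs}, arXiv:2602.14621.

\bibitem{NLC} L. Nurbekyan, S. Liu, and Y. T. Chow, \emph{Monotone inclusion methods for a class of second-order non-potential mean-field games}, arXiv:2403.20290.

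\bibitem{PW} S. Peng and Z. Wu, \emph{Fully coupled forward-backward stochastic differential equations and applications to optimal control}, SIAM J. Control Optim. 37 (1999).

\bibitem{Ts} P. Tseng, \emph{On linear convergence of iterative methods for the variational inequality problem}, J. Comput. Appl. Math. 60 (1995).

\bibitem{YYZ} H. Yan, X. Yang, and J. Zhang, \emph{A globally convergent flow for time-dependent mean field games and a solver-agnostic framework for inverse problems}, arXiv:2603.10336.

\bibitem{Yo} J. Yong, \emph{Finding adapted solutions of forward-backward stochastic differential equations: method of continuation}, Probab. Theory Related Fields 107 (1997).

\end{thebibliography}

\end{document}
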